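# Bandits with Stochastic Experts and Adaptive Episodes: Minimax Regret and the Price of Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic contextual bandits in which an agent acts through $N$ stochastic experts with fixed but unknown policies. The context and reward distributions of each episode are chosen by an adversary who has seen all earlier data. Suppose there are $S$ contexts, $K\le\max\{N,T\}$ actions and $E$ episodes of length $T$, and that the experts have chi-squared capacity at most $C$. We determine the minimax regret up to logarithmic factors, for every number of bootstrapping samples. Without bootstrapping it is

$$\min\Big\{ET,\;\; E\sqrt{NT},\;\; E\sqrt{CT}+\sqrt{NS\,ET\,\min\{K,\sqrt{NK}\}}\Big\}.$$

For $K>N$, the cost of not knowing the experts therefore grows as $K^{1/4}$, whereas the error of estimating their policies grows as $K^{1/2}$. A polynomial-time algorithm attains this rate by auditing its importance sampling estimates and repairing its model of the experts when an audit fails. We also determine the minimax regret under a gap $g$. For long episodes, bootstrapping has a threshold at about $K/g^2$ samples per expert and context. Above it the agent does as well as with known experts, and below it the samples are essentially worthless.

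## 1 Introduction

Many recommendation systems keep an inventory of pre-trained randomized policies, or experts, and must repeatedly decide which one to deploy. Experts that recommend overlapping actions leak information about each other, because a reward collected under one can be reweighted to evaluate the rest. The reweighting requires the experts' policies, which often have to be estimated.

Sharma et al. [1] observed that this estimation can be shared across *episodes*. In their example, an advertising agency runs successive campaigns with the same inventory. User traffic and preferences change between campaigns, but the policies do not. Their ED-UCB algorithm estimates each policy once, from a number of samples per context proportional to $K\log T$, and reuses the estimates in every episode. They leave open both regret lower bounds and the number of bootstrapping samples that are necessary.

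The answer depends on how episodes are chosen. Campaigns are designed in the light of earlier campaigns, so a new reward function may be correlated with the errors in the agent's estimates. The analysis in [1] is unaffected by this, since it rests only on the accuracy of the estimated policies. We ask whether an agent facing such episodes must learn its experts accurately, and what the best possible regret is.

### 1.1 Main contributions

Let $n_0$ be the number of bootstrapping samples per expert and context. Let $m=ET/(NS)$ be the average number of online samples per expert and context, and put

$$n=n_0+m,\qquad \xi=\min\Big\{\sqrt{K/n},\;\big(NK/(nm)\big)^{1/4}\Big\}. \tag{1}$$

**1. The minimax regret.** For $K\le\max\{N,T\}$, Theorem 5 shows that the minimax regret per round is $\min\{1,\sqrt{N/T},\sqrt{C/T}+\xi\}$ up to logarithmic factors. Here $\sqrt{N/T}$ is the cost of ignoring leakage, and $\sqrt{C/T}$ is the cost with known experts. The first branch of $\xi$ is the total variation error of an empirical policy. The second branch shows that the regret can be polynomially smaller than this error. We need no lower bound on action probabilities, context probabilities or rewards.

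**2. The number of bootstrapping samples.** Theorem 6 gives the minimax regret when every episode has gap $g$. It identifies $K/g^2$ as the bootstrapping threshold, which answers the question of [1] for adaptive episodes. In particular, a budget linear in $K$ is necessary for long episodes.

**3. The Audit-and-Repair Elimination (ARE) algorithm.** ARE allows its estimates to be badly wrong in some episodes. It tests a few of them directly and turns each detected error into progress on its model of the experts. The repair corrects both the numerator and the denominator of the importance weights, although the reward function is never revealed.

**4. A lower bound that hides the best expert.** We correlate the reward function with the part of one expert's policy that the agent has not yet learned. The reward function is then exactly independent of which expert it favors, and it reveals so little that the same expert can be used many times.

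### 1.2 Related work

Leakage between *known* policies has been studied in causal bandits [3], with stochastic experts [2], and as mediator feedback [4]. McMahan and Streeter [5] and Eldowa et al. [6] obtain regret bounds governed by the overlap of the policies. Our capacity is a version of the one in [6]. Liu, Attias and Roy [7] show that in a single task, leakage cannot improve the minimax rate without some knowledge of the policies. They also give a regret bound with approximate policies. Meta-learning results such as [8, 9] draw tasks from a fixed distribution.

The closest results on arbitrary reward functions come from tabular reinforcement learning. Reward-free exploration [10] and learning with adversarially chosen preferences [11] pay for the full number of possible next states. There the rewards are revealed, and state–action pairs outnumber outcomes, which corresponds to our regime $K\le N$. To our knowledge, the fourth-root regime has not been identified before.

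Reusing samples for adaptively chosen questions is the subject of adaptive data analysis [12, 13]. Those methods keep the sample secret, which is impossible here because the environment sees the recommended actions. Our lower bound is related in spirit to the attacks of [14, 15] and to Elder's slightly correlated queries [16].

Several ingredients are borrowed. Bounding the number of model corrections by a potential follows [17], and random audits follow label-efficient prediction [18]. We also use the balance heuristic for importance weights [19], median-of-means estimation as in [2], phased elimination [20], paired perturbations [21], and the change-of-measure argument of [22].

## 2 Problem Setting

There are $N\ge2$ experts $\Pi=\{\pi_1,\dots,\pi_N\}$. Each is an unknown conditional distribution $\pi_i(v|x)$ over actions $\mathcal V$ given contexts $\mathcal X$, with $|\mathcal V|=K\ge2$ and $|\mathcal X|=S$. The agent first receives $n_0\ge0$ independent actions from every $\pi_i(\cdot|x)$.

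Before episode $e\in[E]$, an adversary chooses a context distribution $p_e$ and reward distributions on $[0,1]$ with means $r_e(x,v)$. The choice may depend on $\Pi$, the bootstrapping samples and the entire past. It is not shown to the agent.

In each of the $T$ rounds of the episode, a context $X\sim p_e$ arrives and the agent selects an expert $J$. It then observes an action $V\sim\pi_J(\cdot|X)$ and a reward $Y$ drawn from the distribution assigned to $(X,V)$.

**Regret:** Let $\mu_e(i)=\sum_{x,v}p_e(x)\pi_i(v|x)r_e(x,v)$. As in [1], the regret is

$$R=\mathbb E\sum_{e=1}^E\sum_{t=1}^T\Big(\max_i\mu_e(i)-\mu_e(J_{e,t})\Big).$$

An episode *has gap $g$* if every suboptimal expert is suboptimal by at least $g$.

**Capacity:** With $0/0=0$, define

$$\mathcal C(\Pi)=\max_x\ \max_{\emptyset\ne G\subseteq[N]}\ \sum_v\frac{\sum_{i\in G}\pi_i(v|x)^2}{\sum_{i\in G}\pi_i(v|x)}.$$

This is one plus the chi-squared capacity of [6], restricted to uniform mixtures and maximized over contexts. It satisfies

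$$1\le\mathcal C(\Pi)\le\max_x\sum_v\max_i\pi_i(v|x)\le\min\{N,K\}.$$

Fix an integer $2\le C\le\min\{N,K\}$. Let $R^*$ be the minimax regret over all $\Pi$ with $\mathcal C(\Pi)\le C$ and all adversaries. Let $R_g^*$ be the same quantity when every episode must have gap $g$.

**Notation:** We write $H=ET$ and $L=\lceil4\ln(NSK(n_0+H))\rceil$. The symbol $\lesssim$ hides absolute constants, and $c_1$ is a sufficiently large absolute constant. We drop the index $e$ within an episode.

**Remark:** Our algorithm chooses experts without looking at the current context, and our hard instances use one context per episode. All results therefore remain true if $\mu_e(J_{e,t})$ is replaced by the reward actually received.

## 3 Importance Sampling with Repairable Empirical Experts

Fix a parameter $\nu\ge10^4LK$.

**Tables:** Let $d$ be a power of two. Once $d$ actions of a pair $(i,x)$ have been observed, offline or online, the agent creates a *table of size $d$* for that pair. Let $\bar\pi$ be the empirical distribution of these $d$ actions, and let $\kappa=L/d$. The table has one entry per action, constrained by

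$$u(v)\in\Big[\max\{\sqrt{\bar\pi(v)}-\sqrt\kappa,\ \sqrt\kappa\},\ \ \sqrt{\bar\pi(v)}+\sqrt\kappa\Big] \tag{2}$$

and initialized to $\sqrt{\max\{\bar\pi(v),\kappa\}}$. Tables persist across episodes. A table is *valid* if $|\sqrt{\bar\pi(v)}-\sqrt{\pi_i(v|x)}|\le\sqrt\kappa$ for every $v$.

### 3.1 The estimator

Given a set $B$ of experts and an accuracy $\epsilon\in(0,1]$, a *snapshot* records the following quantities.

Let $d_i(x)$ be the size of the largest table of $(i,x)$, or zero if there is none. Let $u_i(v|x)$ be that table's current entries, and let $\theta_i=u_i^2$. The pair is *usable* if $d_i(x)\ge\nu$. For usable pairs with $i\in B$, define the group and the share

$$G_i(x)=\{j\in B:d_j(x)=d_i(x)\},\qquad s_i(v|x)=\frac{\theta_i(v|x)}{\sum_{j\in G_i(x)}\theta_j(v|x)}.$$

Suppressing arguments, set

$$\sigma=\max\Big\{1,\ \max_x\sum_{i\in B:\,(i,x)\text{ usable}}\ \sum_v\theta_is_i\Big\},\qquad \alpha_i(x)=\frac{|G_i(x)|}{K}\sum_vs_i,\qquad \beta_i(x)=\frac{|B|}{\sigma}\sum_v\theta_is_i .$$

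The *load* of a usable pair is

$$w_i(x)=\min\Big\{1,\ \frac{\nu}{d_i(x)}\big(1+\alpha_i(x)\big)+\epsilon\beta_i(x)\Big\}.$$

Other pairs have load $1$. Let $\mathcal X_i=\{x:w_i(x)<1\}$. Call expert $i$ *ready* if $\sum_xp(x)w_i(x)\le40\epsilon$.

When $J$ is drawn uniformly from $B$, one round gives the estimate

$$Z_i=|B|\;Y\;s_i(V|X)\;\mathbf 1\{X\in\mathcal X_i,\ J\in G_i(X)\}.$$

The bias caused by the tables is

$$b_i=\sum_{x\in\mathcal X_i}p(x)\sum_vr(x,v)\Big(s_i(v|x)\sum_{j\in G_i(x)}\pi_j(v|x)-\pi_i(v|x)\Big).$$

**Lemma 1.** *If the snapshot's tables are valid, then $\sigma\le810L\,\mathcal C(\Pi)$. If moreover $i$ is ready, then $\mathbb EZ_i^2\le360\sigma$ and $|\mathbb EZ_i-\mu(i)-b_i|\le40\epsilon$.*

### 3.2 Repairing the tables

A *repair* of expert $i$, with sign $\varsigma\in\{\pm1\}$ and length $h$, plays $i$ for $h$ rounds. A round $(X,V,Y)$ with $X\in\mathcal X_i$ produces a vector $\phi$ with coordinates

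$$\phi(j,X,V)=2Y\big(s_i(V|X)-\mathbf 1\{j=i\}\big)\frac{u_j(V|X)}{\theta_i(V|X)},\qquad j\in G_i(X).$$

All other coordinates are zero, and $\phi=0$ if $X\notin\mathcal X_i$. After the $h$ rounds, the agent updates the snapshot's tables by

$$u_j(v|x)\leftarrow u_j(v|x)+\frac{\varsigma\eta}{d_j(x)}\sum_{t=1}^h\phi_t(j,x,v),\qquad \eta=\frac{\nu}{2880K},$$

and clips each entry to its interval (2).

For each entry, let $u^*$ be the point of its interval nearest to the square root of the true probability. Define the potential

$$\Phi=\sum_{\text{tables}}d\sum_v\big(u(v)-u^*(v)\big)^2 .$$

**Lemma 2.** *Suppose the snapshot's tables are valid, $i$ is ready, $\varsigma b_i\ge3\epsilon$ and $h\le K$. Then the update decreases $\Phi$ by at least $\eta h|b_i|$ in expectation.*

**Intuition:** Each entry contributes at most $4L$ to $\Phi$. An adversary can exploit the errors in the tables, but each exploitation that is detected uses up part of a total budget of about $NSK$.

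## 4 Audit-and-Repair Elimination Algorithm

The parameters are $\nu$, a final accuracy $\Delta\in(0,1]$, and an audit size $a\in\{0,\dots,N\}$. The algorithm does not need to know the capacity.

---

**Algorithm 1: ARE, one episode.** Stop when the episode ends, keeping all samples and tables.

Set $A=[N]$. For $\epsilon=1,\frac12,\frac14,\dots$ with $\epsilon\ge\Delta$, run the following *phase*.

Set $B=A$, and repeat this *step* until $B$ is empty:

1. **Snapshot.** Take a snapshot for $(B,\epsilon)$ and use it throughout the step.
2. **Screen.** Play uniformly from $B$ for $\lceil L/\epsilon\rceil$ rounds. Let $B'$ contain the experts in $B$ whose average load on the observed contexts is at most $20\epsilon$. If $|B'|<|B|/2$, the step *stalls* and ends here.
3. **Estimate.** Play uniformly from $B$ for $8L$ batches of $\lceil1440\sigma/\epsilon^2\rceil$ rounds. For $i\in B'$, let $\hat\mu_i$ be a median of the batch means of $Z_i$.
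4. **Audit** (if $a\ge1$). Choose $\min\{a,|B'|\}$ members of $B'$ uniformly without replacement. Play each for $\lceil L/\epsilon^2\rceil$ rounds, and let $D_i$ be $\hat\mu_i$ minus its average reward.
5. **Repair** (if $a\ge1$). Take an audited $i$ with the largest $|D_i|$. If $|D_i|>50\epsilon$, repair $i$ with the sign of $D_i$ and length $\min\{K,T'\}$. Here $T'$ is the number of rounds left in the episode. The update is made even if the episode ends with the repair.
6. Remove $B'$ from $B$.

End the phase by setting $A\leftarrow\{i\in A:\hat\mu_i\ge\max_{j\in A}\hat\mu_j-500\epsilon\}$.

After the last phase, play any member of $A$.

---

### 4.1 Regret of ARE

**Proposition 3.** *Suppose that either $a=0$ and $\nu\Delta\ge10^8L^2K$, or $a\ge1$ and $K\le T$. Write $\mathcal C=\mathcal C(\Pi)$. Against every adversary,*

$$\begin{aligned}R\ \lesssim\ & L^3E\min\Big\{\frac{\mathcal C}{\Delta},\sqrt{\mathcal CT}\Big\}
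+\mathbf 1\{a\ge1\}\,L^2\Big(\frac{E(a-1)}{\Delta}+\frac{N^2SKT}{a\nu}\Big)\\
&+\mathbf 1\Big\{n_0<\frac{\nu}{2\Delta}\Big\}\,LNS\Big(\nu+\frac1\Delta\Big)+H\Delta .\end{aligned}$$

*The term $H\Delta$ can be omitted if every episode has gap $4000\Delta$.*

The first term pays for learning each episode's rewards. The second pays for audits and for the errors that escape them. The third pays for collecting samples of the experts.

## 5 A Lower Bound for Adaptive Episodes

**Proposition 4.** *Let $c_1L^2\le K\le\max\{N,T\}$. Suppose $g\in(0,1]$ and $\varphi\in[1/H,1]$ satisfy*

$$\varphi Tg^2\le N,\qquad g^2(n_0+\varphi m)\le K,\qquad g^4\varphi^2m\,(n_0+\varphi m)\le NK. \tag{3}$$

*Then for every agent there are experts with $\mathcal C(\Pi)\le2$, and an adversary whose episodes all have gap $2^{-13}g$, such that $R\gtrsim\varphi Hg$.*

All likelihood ratios between these experts are at most $2$. The difficulty is therefore present even when leakage is as strong as one could hope.

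**Intuition:** Take $\varphi=1$. With $n$ samples, the unknown part of a policy has squared length about $K/n$. Hiding an advantage $g$ inside it uses up $g^2$ of that amount. The adversary can therefore do this about $NSK/(ng^2)$ times. Each hidden advantage survives about $N/g^2$ rounds of direct testing. These periods fill the horizon when $g^4=NK/(nm)$, which is the second branch of (1).

## 6 Minimax Regret and Bootstrapping

**Theorem 5.** *Let $K\le\max\{N,T\}$. With $\xi$ as in (1), put*

$$\mathcal R=ET\cdot\min\big\{1,\ \sqrt{N/T},\ \sqrt{C/T}+\xi\big\}.$$

*Then $\mathcal R/L\lesssim R^*\lesssim L^3\mathcal R$. The upper bound is attained in polynomial time. If $K\ge c_1L^2$, then $R^*\gtrsim\mathcal R$.*

Setting $n_0=0$ gives the formula in the abstract. For $T\ge N$, sharing across episodes starts to help after about $S\min\{K,\sqrt{NK}\}$ episodes. After $N/C$ times as many, the agent matches the known-expert rate.

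For example, take $n_0=0$, $S=1$, $C=2$, $T\ge K=N^3$ and $E=N^3$. The minimax regret is $E\sqrt T$ up to logarithmic factors. Restarting a bandit algorithm gives $E\sqrt{NT}$, and so does paying the estimation error $\sqrt{K/n}$ in each round.

To state the result with a gap, define

$$\Gamma_g=\min\Big\{\frac{EN}{g},\ \ \frac{NSK}{g},\ \ N\Big(\frac{S^2KH}{g}\Big)^{1/3},\ \ \frac Ng\sqrt{\frac{SKH}{n_0}}\Big\},$$

where the last entry is infinite if $n_0=0$.

**Theorem 6.** *Let $c_1L^2\le K\le T$ and $\sqrt{C/T}\le g\le1/c_1$.*

1. *If $n_0\le K/(c_1g^2)$ and $\Gamma_g\le Hg$, then*
$$\frac{EC}g+\Gamma_g\ \lesssim\ R_g^*\ \lesssim\ L^3\Big(\frac{EC}g+\Gamma_g\Big).$$
2. *If $n_0\ge c_1L^2K/g^2$, then $EC/g\lesssim R_g^*\lesssim L^3EC/g$.*

**Remark:** Suppose $H\ge SK\max\{N,K\}/g^2$. Then part 1 applies to every $n_0\le K/(c_1g^2)$, with $\Gamma_g=N\min\{E,SK\}/g$. This does not depend on $n_0$, so samples below the threshold give at most a logarithmic improvement. If also $E\le SK$, running UCB afresh in each episode is already optimal up to a logarithmic factor.

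## 7 Discussions

**Updating experts online:** Sharma et al. [1] note that their guarantee needs no online updates of the empirical experts. ARE likewise makes no repairs on the first branch of (1). On the second branch, online data are much more valuable than offline data. Even when $n_0\gg m$, doubling $m$ improves $\xi$ as much as doubling $n_0$.

**Very large action sets:** For $K>\max\{N,T\}$, Proposition 3 with $a=0$ still gives per-round regret $\sqrt{C/T}+\sqrt{K/n}$ up to logarithmic factors. We do not know the optimal rate in this range.

**Weaker adversaries:** The lower bounds use adaptivity. When $n_0>0$, they also use the adversary's access to the bootstrapping samples. When $n_0=0$, the adversary needs only the experts and the visible interaction. We make no optimality claim for episodes fixed in advance or for secret offline data.

**Constants and logarithms:** We have optimized neither. In particular, the upper bounds in Theorem 6 grow polylogarithmically in $T$ and are not strictly constant.

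## References

[1] N. Sharma, R. Sen, S. Basu, K. Shanmugam, S. Shakkottai. Bandits with stochastic experts: Constant regret, empirical experts and episodes. arXiv:2107.03263.

[2] R. Sen, K. Shanmugam, N. Sharma, S. Shakkottai. Contextual bandits with stochastic experts. arXiv:1802.08737.

[3] F. Lattimore, T. Lattimore, M. Reid. Causal bandits: Learning good interventions via causal inference. NeurIPS, 2016.

[4] A. M. Metelli, M. Papini, P. D'Oro, M. Restelli. Policy optimization as online learning with mediator feedback. AAAI, 2021.

[5] H. B. McMahan, M. Streeter. Tighter bounds for multi-armed bandits with expert advice. COLT, 2009.

[6] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.

[7] Z. Liu, I. Attias, D. M. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950.

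[8] M. G. Azar, A. Lazaric, E. Brunskill. Sequential transfer in multi-armed bandit with finite set of models. NeurIPS, 2013.

[9] B. Kveton et al. Meta-Thompson sampling. ICML, 2021.

[10] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.

[11] J. Wu, V. Braverman, L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[13] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[14] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[15] X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.

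[16] S. Elder. Challenges in Bayesian adaptive data analysis. Preprint, 2016.

[17] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[18] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.

[19] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.

[20] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[21] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.

[22] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[23] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

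[24] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. Machine Learning, 2002.

# Appendix

Appendix A collects the probabilistic tools. Appendices B to E prove the results of Sections 3 to 6 in order.

## A Useful Concentrations

Realize the actions of each pair $(i,x)$ as an i.i.d. list of length $n_0+H$, read in order. Unread entries are hidden from both players. Let $\mathcal E$ be the event that the following three statements hold.

**(E1)** Every table is valid.

**(E2)** For every context, every power of two $d\le n_0+H$, every nonempty $G\subseteq[N]$ and every $f:\mathcal V\to[0,1]$, the empirical distributions of the first $d$ list entries satisfy, with $\kappa=L/d$,

$$\Big|\sum_{j\in G}\langle\bar\pi_j-\pi_j,f\rangle\Big|\le\sqrt{2\kappa(K+|G|)\sum_{j\in G}\langle\pi_j,f^2\rangle}+\kappa(K+|G|)\|f\|_\infty+\kappa .$$

**(E3)** Every completed stage is *accurate*. For a screen, this means that all members of $B'$ are ready. For an estimation, it means $|\hat\mu_i-\mathbb EZ_i|\le\epsilon$ for all $i\in B'$. For an audit, it means that each average reward is within $\epsilon$ of $\mu(i)$.

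**Lemma 7.** $\mathbb P(\mathcal E^c)\le1/H$.

*Proof.* Let $U=NSK(n_0+H)\ge4$, so that $e^{-L}\le U^{-4}$.

For (E1), use the Chernoff bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Each entry fails with probability at most $2e^{-L}$, for a total of at most $2Ue^{-L}$.

For (E2), round $f$ down to multiples of $1/(Nd)$. This changes the left side by at most $1/d\le\kappa$. For a fixed rounded function and a fixed $G$, Bernstein's inequality gives failure probability at most $2e^{-(K+|G|)L}$. For each context, $d$ and value of $|G|$, there are at most $U^{K+|G|}$ such choices. The total is at most $U^2e^{-L}$.

For (E3), the rounds of a stage are independent given its past. An expert that is not ready passes a screen with probability at most $e^{-5L}$, by the multiplicative Chernoff bound. Given valid tables and an accurate screen, Lemma 1 and Chebyshev's inequality show that a batch mean errs by more than $\epsilon$ with probability at most $1/4$. The median then errs with probability at most $e^{-L}$. An audit average errs with probability at most $2e^{-2L}$. There are at most $H$ steps, so these failures total at most $4NHe^{-L}\le2Ue^{-L}$.

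The sum is at most $(4U+U^2)U^{-4}\le1/H$. ∎

We also use the following form of the argument in [22].

**Lemma 8.** *Let $P_0$ and $P_i$, $i\in F$, be laws, and let $T_i\in[0,W]$ be random variables. Suppose $\mathrm{KL}(P_0,P_i)\le\lambda(n'+\mathbb E_0T_i)$ for all $i\in F$, and let $t\ge\sum_{i\in F}\mathbb E_0T_i$. Then*

$$\frac1{|F|}\sum_{i\in F}\frac{\mathbb E_iT_i}{W}\le\frac{t}{|F|W}+\sqrt{\frac\lambda2\Big(n'+\frac t{|F|}\Big)} .$$

*Proof.* Apply Pinsker's inequality to each $T_i/W$, average over $i$, and use the concavity of the square root. ∎

## B Proofs of Results in Section 3

In a valid table, $u\ge\sqrt\kappa$ and $|u-\sqrt\pi|\le2\sqrt\kappa$. Hence

$$\pi\le9\theta,\qquad \theta\le9\max\{\pi,\kappa\},\qquad |\pi/\theta-1|\le8\sqrt\kappa/u. \tag{4}$$

Moreover $u^*=\sqrt{\max\{\pi,\kappa\}}$ and $|u^*-u|\le2\sqrt\kappa$. Expanding $(u^*)^2$ around $u$ gives

$$|\pi-\theta-2u(u^*-u)|\le4\kappa. \tag{5}$$

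Usable pairs have $\kappa K\le1$. By the definition of the load, a ready expert satisfies

$$p(\mathcal X\setminus\mathcal X_i)\le40\epsilon,\qquad\sum_{x\in\mathcal X_i}p(x)\frac{1+\alpha_i(x)}{d_i(x)}\le\frac{40\epsilon}\nu,\qquad\sum_{x\in\mathcal X_i}p(x)\beta_i(x)\le40. \tag{6}$$

**Proof of Lemma 1.** Fix a group $G$ in one context. By (4), $\theta_i^2\le81(\pi_i^2+\kappa^2)$ and $\sum_G\theta_j\ge\max\{\frac19\sum_G\pi_j,\ |G|\kappa\}$. Therefore

$$\sum_{i\in G}\sum_v\theta_is_i\le729\,\mathcal C(\Pi)+81\kappa K\le810\,\mathcal C(\Pi).$$

A context has at most $L$ groups, which proves the bound on $\sigma$. Next, (4) and (6) give

$$\mathbb EZ_i^2\le|B|\sum_{x\in\mathcal X_i}p(x)\sum_vs_i^2\sum_{j\in G_i(x)}\pi_j\le9\sigma\sum_{x\in\mathcal X_i}p(x)\beta_i(x)\le360\sigma .$$

Finally, $\mathbb EZ_i-b_i$ is the contribution of $\mathcal X_i$ to $\mu(i)$. It differs from $\mu(i)$ by at most $40\epsilon$. ∎

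**Proof of Lemma 2.** Fix $x\in\mathcal X_i$ and $v$. Write $G=G_i(x)$ and $c_j=s_i-\mathbf 1\{j=i\}$. Then

$$\sum_{j\in G}c_j\theta_j=0,\qquad\sum_{j\in G}c_j^2\theta_j=\theta_i(1-s_i)\le\theta_i,\qquad\sum_{j\in G}|c_j|\le1+|G|s_i . \tag{7}$$

*The mean direction.* Put $\Lambda=\sum_{j\in G}2c_ju_j(u_j^*-u_j)$. By the first identity in (7) and the definition of $\phi$,

$$b_i=\sum_{x\in\mathcal X_i}p(x)\sum_vr\sum_{j\in G}c_j(\pi_j-\theta_j),\qquad\langle\mathbb E\phi,u^*-u\rangle=\sum_{x\in\mathcal X_i}p(x)\sum_vr\,\frac{\pi_i}{\theta_i}\Lambda .$$

By (5) and (7), $|\sum_jc_j(\pi_j-\theta_j)-\Lambda|\le4\kappa(1+|G|s_i)$. By Cauchy–Schwarz,

$$|\Lambda|\le4\sqrt\kappa\Big(u_i+s_i\sum_{j\in G}u_j\Big)\le4\sqrt\kappa\,u_i\big(1+\sqrt{|G|s_i}\big).$$

Together with (4), this gives $|(\pi_i/\theta_i-1)\Lambda|\le48\kappa(1+|G|s_i)$. Since $\sum_v(1+|G|s_i)=K(1+\alpha_i)$, (6) yields

$$|\langle\mathbb E\phi,u^*-u\rangle-b_i|\le52LK\cdot\frac{40\epsilon}\nu\le\epsilon. \tag{8}$$

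*The second moment.* Let $\|\phi\|_*^2=\sum_{j,x,v}\phi(j,x,v)^2/d_j(x)$. By (7), (4) and (6),

$$\mathbb E\|\phi\|_*^2\le\sum_{x\in\mathcal X_i}\frac{p(x)}{d_i(x)}\sum_v\frac{4\pi_i}{\theta_i}\le\frac{1440K\epsilon}\nu,\qquad\|\mathbb E\phi\|_*^2\le\sum_{x\in\mathcal X_i}\frac{p(x)^2}{d_i(x)}\sum_v\frac{4\pi_i^2}{\theta_i}\le\frac{1440\epsilon}\nu .$$

The vectors $\phi_t$ are i.i.d. and $h\le K$, so

$$\mathbb E\Big\|\sum_t\phi_t\Big\|_*^2\le\frac{1440(hK+h^2)\epsilon}{\nu}\le\frac{h\epsilon}{\eta}.$$

*The decrease.* Clipping moves no entry away from $u^*$. The update therefore decreases $\Phi$ by at least

$$2\eta\varsigma\Big\langle\sum_t\phi_t,\ u^*-u\Big\rangle-\eta^2\Big\|\sum_t\phi_t\Big\|_*^2 .$$

By (8), the expectation is at least $\eta h(2|b_i|-3\epsilon)\ge\eta h|b_i|$. ∎

When $\nu$ is large, no repair is needed.

**Lemma 9.** *Suppose (E1) and (E2) hold, no table has been repaired, and $\nu\epsilon\ge10^8L^2K$. Then $|b_i|\le\epsilon$ for every ready $i$.*

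*Proof.* Here $|\theta_j-\bar\pi_j|\le\kappa$ and $\sum_v\theta_i\le2$. Fix $x\in\mathcal X_i$. Up to an error of $\kappa K(1+\alpha_i)$, the sum $\sum_vr\sum_jc_j(\pi_j-\theta_j)$ equals

$$\sum_{j\in G}\langle\pi_j-\bar\pi_j,rs_i\rangle-\langle\pi_i-\bar\pi_i,r\rangle .$$

Apply (E2) to $(G,rs_i)$ and to $(\{i\},r)$, using

$$(K+|G|)\sum_{j\in G}\langle\pi_j,s_i^2\rangle\le9(2K+\sigma\beta_i),\qquad(K+|G|)\|s_i\|_\infty\le K(1+\alpha_i).$$

The sum is thus at most $6\sqrt{\kappa(2K+\sigma\beta_i)}+5\kappa K(1+\alpha_i)$ in absolute value. Average over $x$, using Cauchy–Schwarz, (6) and $\sigma\le810LK$:

$$|b_i|\le6\sqrt{\frac{40L\epsilon}{\nu}(2K+32400LK)}+\frac{200LK\epsilon}\nu\le\epsilon. \qquad∎$$

## C Proof of Proposition 3

Call a step *sound* if its snapshot has valid tables and its screen and estimation are completed and accurate. By Lemma 1, in a sound step

$$|\hat\mu_i-\mu(i)-b_i|\le41\epsilon\qquad(i\in B'). \tag{9}$$

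Put $\omega=\max_{i\in B'}|b_i|$ if the step is sound and this maximum exceeds $200\epsilon$. Otherwise put $\omega=0$. Let $T'$ be the number of rounds that will remain after the audit, or zero if the audit cannot finish. Both $\omega$ and $T'$ are determined before the audited set is drawn.

### C.1 Large errors are rare

If $a=0$, Lemma 9 shows that every $\omega$ vanishes on $\mathcal E$. So let $a\ge1$.

Call a repair *good* if its step is sound and its audit is accurate. This is determined before the repair begins. In such a step, $|D_j-b_j|\le42\epsilon$ for every audited $j$. The repaired expert therefore has $\varsigma b_i\ge8\epsilon$, and Lemma 2 applies.

There are at most $NSKL$ table entries, each contributing at most $4L$ to $\Phi$. Thus table creation adds at most $\Phi_{\max}=4L^2NSK$ in total, and $0\le\Phi\le\Phi_{\max}$ at all times.

Repairs that are not good occur only on $\mathcal E^c$, and there are at most $H$ of them. By Lemma 7, they add at most $\Phi_{\max}$ in expectation. Summing Lemma 2 gives

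$$\mathbb E\sum_{\text{good repairs}}h|b_i|\le\frac{2\Phi_{\max}}\eta\lesssim\frac{L^2NSK^2}\nu. \tag{10}$$

Now consider a step with $T'\omega>0$. With conditional probability at least $a/(2N)$, an expert attaining $\omega$ is audited and the audit is accurate. A good repair then follows. The repaired expert has $|b_i|\ge\omega-84\epsilon\ge\omega/2$. Also $h=\min\{K,T'\}\ge KT'/T$, because $K\le T$. Hence (10) implies

$$\mathbb E\sum_{\text{steps}}T'\omega\le\frac{4NT}{aK}\cdot\frac{2\Phi_{\max}}\eta\lesssim\frac{L^2N^2SKT}{a\nu}. \tag{11}$$

### C.2 Gaps of active experts

Work on $\mathcal E$. Let $\Omega$ be the sum of $\omega$ over the steps of a completed phase. By (9), all estimates of the phase are within $241\epsilon+\Omega$ of the truth. Every survivor is therefore within $982\epsilon+2\Omega$ of the best active expert.

If $\Omega=0$, the best active expert survives. If $\Omega>0$, then $\Omega>200\epsilon$, so the best active mean drops by at most $7\Omega$. By induction, every expert active in the phase with accuracy $\epsilon$ has suboptimality at most

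$$2000\epsilon+7\sum\omega,$$

where the sum runs over the steps of earlier phases of the episode.

After the last phase, the same bound holds with $\Delta$ in place of $\epsilon$. If the episode has gap $4000\Delta$, the suboptimality at that point is at most $14\sum\omega$.

Give each round of a phase the *weight* $\epsilon$. On $\mathcal E$, the regret is at most

$$2000\cdot(\text{total weight})+14\sum_{\text{steps}}T'\omega+2000H\Delta, \tag{12}$$

and the last term is absent under the gap assumption. The event $\mathcal E^c$ contributes at most $1$ to the expected regret.

### C.3 The total weight

*Steps that do not stall.* Each such step removes at least half of $B$ or is interrupted, so a phase has at most $L$ of them. Apart from its repair, each uses $O(L(\sigma+a)/\epsilon^2)$ rounds. The weight of a phase is also at most $T\epsilon$. By Lemma 1, these rounds have weight

$$\lesssim L^3\min\{\mathcal C/\epsilon,\ T\epsilon\}+L^2(a-1)_+/\epsilon$$

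per phase. Summing over dyadic $\epsilon\ge\Delta$ and over episodes gives the two terms of the proposition that contain $E$.

*Repairs.* A good repair has weight $h\epsilon\le h|b_i|$. The expected total is bounded by (10), and hence by the right side of (11).

*Stalls.* Let $\psi_i(x)=\min\{1,\nu/d_i(x)\}$, and let $\bar\psi(x)$ be its average over $i\in B$. On each group, $\psi_i$ is constant and $\alpha_i$ has average $1$. Also $\sum_i\beta_i(x)\le|B|$. Consequently

$$\frac1{|B|}\sum_{i\in B}w_i(x)\le2\bar\psi(x)+\epsilon .$$

In a stalled screen, more than half of $B$ has average load above $20\epsilon$. The average of $\bar\psi(X_t)$ over that screen therefore exceeds $4.5\epsilon$. This is impossible if $n_0\ge\nu/(2\Delta)$, because then $\psi_i\le4\Delta\le4\epsilon$.

In general, the weight of all stalls is at most the sum of $\bar\psi(X_t)$ over all screening rounds. Since $J_t$ is uniform on $B$ and independent of $X_t$, this sum has the same expectation as the sum of $\psi_{J_t}(X_t)$.

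Let $m_0=\lceil L/\Delta\rceil$. If a screening round yields the $c$-th sample of a pair and $c\ge2m_0$, then the snapshot's table for that pair has size at least $(c-m_0)/2\ge c/4$. Each pair therefore contributes at most

$$2m_0+\sum_{c\le n_0+H}\frac{4\nu}c\lesssim L\Big(\nu+\frac1\Delta\Big).$$

Summing over the $NS$ pairs and substituting into (12), together with (11), proves the proposition. ∎

## D Proof of Proposition 4

### D.1 Construction

**Schedule.** Let $S'=\min\{S,E\}$, $E'=\lfloor E/S'\rfloor$ and $H'=E'T$. Then $S'H'\ge H/2$. Set

$$W=T\min\Big\{E',\Big\lfloor\frac N{\varphi Tg^2}\Big\rfloor\Big\},\qquad Q=\lfloor H'/W\rfloor .$$

Each of $S'$ contexts receives $Q$ consecutive *blocks* of $W$ rounds. During a block, that context is the only one to appear and the rewards are fixed. Leftover episodes come last.

By (3), $T\le W\le N/(\varphi g^2)$, and $QW\ge H'/2$. If $Q\ge2$, then $S'=S$ and $W\ge N/(2\varphi g^2)$, so

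$$H'\le Nm,\qquad Q\le2\varphi mg^2. \tag{13}$$

**Parameters.** Put

$$k=\lfloor K/2\rfloor-1\ge K/4,\qquad\ell=\max\{1,\varphi^2mg^2/N\},\qquad\rho=\frac1{16\sqrt\ell},\qquad\gamma=\frac{g\sqrt\ell}{32}.$$

The conditions (3) imply

$$\ell g^2(n_0+\varphi m)\le K,\qquad\ell g^2\le1,\qquad\ell\le\sqrt K. \tag{14}$$

The first inequality is immediate. The second follows from $(\varphi mg^2)(\varphi g^2)\le K\min\{1,N/T\}\le N$. The third follows from $(\varphi^2mg^2)^2\le\varphi^3m^2g^4\le NK$. In particular, $\gamma\le1/32$ and $k\rho^2\ge\sqrt K/1024\ge384L$.

**Experts.** We use the actions $(v,\zeta)$ with $v\in\{0,\dots,k\}$ and $\zeta=\pm1$. Every expert picks $v=0$ with probability $1/2$, and otherwise picks $v$ uniformly from $[k]$. It then draws $\zeta$ as follows.

- For a *risky* expert $i\in[N-1]$, the mean of $\zeta$ is $\gamma\tau_{iv}$ if $v\ge1$, and $0$ if $v=0$.
- For the *safe* expert $N$, the mean of $\zeta$ is $0$ if $v\ge1$, and $\gamma\rho/2$ if $v=0$.

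The $\tau_{iv}$ are independent uniform signs, drawn separately for each context. All likelihood ratios are at most $2$, and $\mathcal C(\Pi)\le1+\gamma$. It suffices to bound the regret averaged over these signs.

**Rewards.** A block uses the deterministic reward $(1+z_v\zeta)/2$, where $z_0=1$. Writing $\chi_i=\frac1k\sum_{v=1}^kz_v\tau_{iv}$, we have

$$\mu(i)=\frac12+\frac\gamma4\chi_i\quad(i<N),\qquad\mu(N)=\frac12+\frac\gamma4\cdot\frac\rho2 .$$

The *default* environment has $z_v=0$ for all $v\ge1$. It has gap $\gamma\rho/8$ and is used in the leftover episodes.

**Adversary.** Let $\mathcal H$ be the record before a block. It contains the bootstrapping samples, the past interaction, and the past values of the variables $I$ and $z$ defined next. Put $\bar\tau_{iv}=\mathbb E[\tau_{iv}\mid\mathcal H]$. Call a risky expert *fresh* if $\frac1k\sum_v\bar\tau_{iv}^2\le1/8$.

The adversary sets the target $I$ equal to each fresh expert with probability $\varphi/(2(N-1))$. With the remaining probability it sets $I=0$. It then draws independent signs $z_1,\dots,z_k$. They are uniform if $I=0$, and otherwise

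$$\mathbb P(z_v=\pm1\mid\tau,\mathcal H,I)=\frac{1\pm\rho(\tau_{Iv}-\bar\tau_{Iv})}2 .$$

Call a round a *mistake* if the agent does not play $I$ when $I\ne0$, or does not play $N$ when $I=0$. We first count mistakes in this process, and enforce the gap in D.4.

### D.2 The posterior

Order the record so that each block reveals $I$, then $z$, then its rounds. As a function of $\tau$, the likelihood of any record is proportional to a product of factors of the forms

$$1+\gamma\zeta\tau_{iv}\qquad\text{and}\qquad1+\rho z_v(\tau_{Iv}-\bar\tau_{Iv}).$$

The numbers $\bar\tau$ are determined by the earlier record, so each factor involves a single sign. The signs therefore remain independent under the posterior.

It follows that, given $\mathcal H$ and any value of $I$, the $z_v$ are independent with mean zero. Thus **$z$ is uniform and independent of $I$ given $\mathcal H$.**

Observing a binary variable $y$ raises the expected squared posterior mean of a sign $\tau$ by $\mathrm{Cov}(\tau,y)^2/\mathrm{Var}(y)$. Let $\tilde\tau$ be the current posterior mean. For an action sign $\zeta$, the increase is $\gamma^2(1-\tilde\tau^2)^2/(1-\gamma^2\tilde\tau^2)\le\gamma^2$. For a reward sign $z_v$ with $I\ne0$, it is at most $\rho^2$. Each observation affects only one sign.

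Fix a context, and let $M'$ be the number of mistakes in its blocks. We claim that

$$\mathbb EM'\ge\varphi H'/50. \tag{15}$$

We may assume $\mathbb EM'\le\varphi H'/2$. Every risky play is either a mistake or occurs in a block with $I\ne0$. The expected number of risky plays in this context is therefore at most $\varphi H'$. The expected number of blocks with $I\ne0$ is at most $\varphi Q/2$.

Using $N-1\ge N/2$, (13) and (14), at the start of every block we have

$$\frac1{(N-1)k}\sum_{i,v}\mathbb E\bar\tau_{iv}^2\le\frac{\gamma^2(n_0+2\varphi m)}k+\frac{2\rho^2\varphi^2mg^2}N\le\frac1{128}+\frac1{128}.$$

If $Q=1$, only the bootstrapping samples contribute, and (13) is not needed.

By Markov's inequality, the expected fraction of risky experts that are not fresh is at most $1/8$. Hence, with probability at least $3/4$, the set $F$ of fresh experts satisfies $|F|\ge(N-1)/2\ge N/4$.

### D.3 One block

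Condition on such a record $\mathcal H$ and on $z$. Then $I=0$ with probability at least $1/2$. With probability at least $\varphi/4$ we have $I\neq0$, in which case $I$ is uniform on $F$.

Let $P_i$ be the law of the block given $I=i$, and let $T_i$ count the plays of expert $i$. The rewards are functions of the actions and $z$. Thus $P_i$ differs from $P_0$ only in that the law of each $\tau_{iv}$ is reweighted by $1+\rho z_v(\tau_{iv}-\bar\tau_{iv})$.

The same reweighting relates the two posteriors after any observations within the block. If the posterior mean of $\tau_{iv}$ is $\tilde\tau$ under $P_0$, then under $P_i$ it differs by

$$\Big|\frac{\rho z_v(1-\tilde\tau^2)}{1+\rho z_v(\tilde\tau-\bar\tau_{iv})}\Big|\le2\rho .$$

Bounding KL by chi-squared divergence, one play of $i$ contributes at most $4\gamma^2\rho^2/(1-\gamma^2)\le g^2/4$. Plays of other experts contribute nothing. By the chain rule,

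$$\mathrm{KL}(P_0,P_i)\le\frac{g^2}4\,\mathbb E_0T_i .$$

Let $t$ be the expected number of risky plays under $P_0$. If $t\ge\varphi W/8$, the case $I=0$ contributes at least $\varphi W/16$ expected mistakes. Otherwise, Lemma 8 and $\varphi Wg^2\le N$ give

$$\frac1{|F|}\sum_{i\in F}\frac{\mathbb E_iT_i}W\le\frac18+\sqrt{\frac{g^2}8\cdot\frac{\varphi W/8}{N/4}}\le\frac38 .$$

The case $I\ne0$ then contributes at least $\varphi W/8$ expected mistakes.

In either case, $\mathbb EM'\ge\frac34\cdot Q\varphi W/16\ge\varphi H'/50$, which proves (15). Summing over contexts, the total number $M$ of mistakes satisfies $\mathbb EM\ge\varphi H/100$.

### D.4 Enforcing the gap

Given $\mathcal H$ and $I$, each $\chi_j$ is an average of $k$ independent signs. Its mean is $0$ if $j\ne I$. If $j=I$, its mean is $\frac\rho k\sum_v(1-\bar\tau_{Iv}^2)\ge7\rho/8$.

By Hoeffding's inequality, the probability that some $\chi_j$ in some block deviates from its mean by more than $\rho/8$ is at most

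$$2NHe^{-k\rho^2/128}\le2NHe^{-3L}\le10^{-3}/H .$$

Without such a deviation, non-targets have $\chi_j\le\rho/8$ and a target has $\chi_I\ge3\rho/4$. The block then has gap $\gamma\rho/16=2^{-13}g$, and every mistake costs at least this much.

The actual adversary knows $\tau$, so it can check for a deviation before each block. At the first deviation it switches permanently to the default environment. All its episodes have the required gap, and it agrees with the process above until the switch. Therefore

$$R\ge2^{-13}g\,\big(\varphi H/100-10^{-3}\big)\gtrsim\varphi Hg. \qquad∎$$

## E Proofs of Results in Section 6

We use two published bounds for $N$-armed stochastic bandits with rewards in $[0,1]$. MOSS has regret $O(\sqrt{NT})$ [23]. UCB has regret $O(N\ln(eT)/g)$ under gap $g$ [24]. Both apply within an episode, conditionally on its past.

### E.1 The cost of learning the rewards

Let $0<g\le1/8$. Take $C$ deterministic experts on distinct actions, and let the remaining experts copy the first. This set has capacity $C$. Use one context. In each episode, a uniformly random one of the $C$ actions has Bernoulli rewards with mean $\frac12+g$, and the others have mean $\frac12$.

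Apply Lemma 8 to the action counts in the first $W=\min\{T,\lfloor C/(32g^2)\rfloor\}$ rounds, with $\lambda=4g^2$, $n'=0$ and $t=W$. The good action is played in at most $3/4$ of these rounds on average. Thus, for every $n_0$,

$$R^*\ge R_g^*\gtrsim E\min\{Tg,\ C/g\}. \tag{16}$$

### E.2 Proof of Theorem 5

*Lower bound.* Taking $g=\frac18\min\{1,\sqrt{C/T}\}$ in (16) gives $R^*\gtrsim H\min\{1,\sqrt{C/T}\}$. It remains to obtain the term $\delta=\min\{1,\sqrt{N/T},\xi\}$.

If $K\ge c_1L^2$, Proposition 4 with $\varphi=1$ and $g=\delta$ gives $R^*\gtrsim H\delta$.

Otherwise, use two actions with rewards $0$ and $1$, and put $g=\delta/(8\sqrt K)$. In each context, one uniformly random expert takes the rewarding action with probability $\frac12+g$. The others take it with probability $\frac12$. The capacity is at most $2$.

Give each of $S'$ contexts $H'\le\max\{Nm,T\}$ consecutive rounds, with $S'$ and $H'$ as in D.1. We have $2g^2(n_0+H'/N)\le1/16$. Lemma 8, with $\lambda=4g^2$ and $n'=n_0$, shows that at least a quarter of these rounds are suboptimal on average. Hence $R^*\gtrsim H\delta/\sqrt K\gtrsim H\delta/L$.

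*Upper bound.* The regret never exceeds $H$. If $\xi^2>N/T$, run MOSS afresh in each episode. Otherwise it suffices to prove $R\lesssim L^3H(\sqrt{C/T}+\xi)$.

Put $\Delta=10^4L\xi$, which we may assume is at most $1$, and put $\nu=n\Delta$. Since $n\xi^2\ge1$, we have $1/\Delta\le\nu$. The sample-collection term of Proposition 3 appears only if $n_0<n/2$. In that case $n\le2m$, and the term is $O(LH\Delta)$.

If $\xi=\sqrt{K/n}$, take $a=0$. Then $\nu\ge\nu\Delta=10^8L^2K$, and Proposition 3 gives the result.

Otherwise $\xi^4=NK/(nm)<K^2/n^2$. This forces $K>N$, and hence $K\le T$. Take $a=\lceil T\xi^2\rceil\le N$. We have

$$n^2\xi^2\ge NK/\xi^2\ge KT\ge K^2,$$

so $\nu\ge10^4LK$, as required. Finally,

$$\frac{E(a-1)}\Delta\le H\xi,\qquad\frac{N^2SKT}{a\nu}\le\frac{N^2SK}{n\xi^3}=H\xi .$$

Proposition 3 again gives the result. A snapshot takes $O(NSK)$ arithmetic operations, and the other operations are also polynomial. ∎

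### E.3 Proof of Theorem 6

*Lower bounds.* Since $g^2\ge C/T$, (16) gives the term $EC/g$ in both parts.

For part 1, put $\varphi_0=\Gamma_g/(Hg)\le1$. The four entries of $\Gamma_g$ give, in order,

$$\varphi_0Tg^2\le N,\qquad\varphi_0mg^2\le K,\qquad\varphi_0^3m^2g^4\le NK,\qquad\varphi_0^2mn_0g^4\le NK .$$

Also $n_0g^2\le K/c_1$. So (3) holds with $2^{13}g$ in place of $g$ and with $\varphi=c\varphi_0$, for a small absolute constant $c$. If $\varphi\ge1/H$, Proposition 4 gives $R_g^*\gtrsim\Gamma_g$. If not, then $\Gamma_g\lesssim g\le EC/g$, and there is nothing more to prove.

*Upper bounds.* Take $\Delta=g/4000$, so that the term $H\Delta$ is absent from Proposition 3.

The choice $a=0$ and $\nu=10^8L^2K/\Delta$ gives $R\lesssim L^3(EC+NSK)/g$. The term $NSK/g$ disappears when $n_0\ge c_1L^2K/g^2$. This proves part 2. It also proves part 1 when $\Gamma_g=NSK/g$. When $\Gamma_g=EN/g$, run UCB afresh in each episode.

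In the two remaining cases, write $\Gamma=\Gamma_g$ and $\nu'=\max\{n_0g,\ \Gamma/(NS)\}$. Then

$$\Gamma^2\nu'\ge N^2SKH/g. \tag{17}$$

Choose $a=\lceil\Gamma g/E\rceil\le N$ and $\nu=\max\{\nu'/4000,\ 10^4LK\}$. Then $E(a-1)/\Delta\lesssim\Gamma$, and (17) gives $N^2SKT/(a\nu)\lesssim\Gamma$.

It remains to bound the sample-collection term, which appears only if $n_0g<2000\nu$. Combining (17) with $\Gamma\le Hg$ and $\Gamma\le NS\nu'$ gives $\nu'g\ge1$. Hence $1/\Delta\lesssim\nu$. There are two cases.

- If $\nu=\nu'/4000$, then $n_0g<\nu'$. Thus $\nu'=\Gamma/(NS)$ and $NS\nu\le\Gamma$.
- If $\nu=10^4LK$, then $\nu'\lesssim LK$. Combining (17) with $\Gamma\le EN/g$ gives $\Gamma\nu'\ge NSKT\ge NSK^2$. Thus $NS\nu\lesssim L^2\Gamma$.

In both cases the term is $O(L^3\Gamma)$, which completes the proof. ∎
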